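\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cn}{\mathrm{cn}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}
\title{Sharp Bias and Sample Size Limits for a Class of\\ Resistant Regularized Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine how accurate the regularized M-estimators of scatter of Tyler, Yi and Nordhausen, with their identity term
removed, can be at a given breakdown point. Error is measured by the condition number of the estimate relative to the true
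scatter matrix, in the worst case over $q$-dimensional elliptical distributions with known center. For fixed tuning constants
and any limiting breakdown point $\epsilon \ge 1/(q-1)$, we find the smallest possible population error exactly. It does not
depend on $q$, and it is finite if and only if $\epsilon<1/2$. In that case it is attained only by Tyler's weight function and is
at most $1/(1-2\epsilon)$, with equality when $1/\epsilon$ is an integer. Resistance costs more in finite samples. For Tyler's
weight, fixed tuning constants, $k=\lceil 1/\epsilon\rceil$ and a sample size $n$ exceeding a constant multiple of $q$, the worst case
error has exact order $1+qn^{2/k-1}$, with an added $\log n$ when $k=2$. A bounded error thus requires $k \ge 3$ and a sample size of
order at least $q^{k/(k-2)}$.
\end{abstract}

\section{Introduction}
The affine equivariant M-estimators of scatter \cite{Maronna,Tyler} are easy to compute, but in dimension $q$ their breakdown
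points do not exceed $1/q$. The spatial sign covariance matrix (SSCM) \cite{Visuri} gives up affine equivariance, and about a fixed
center it cannot be broken down. Tyler, Yi and Nordhausen \cite{TYN}, continuing \cite{TY}, joined these two extremes. They take an
M-estimator $\Sh$ that is penalized towards the identity \cite{OT,Pascal,Sun} and subtract the identity term. What remains is a weighted
covariance matrix $\Vh$ whose weights adapt to the shape of the data. Its resistance is governed by one constant $\beta$. For Tyler's
weight function, $\beta=0$ gives the SSCM, values of $\beta$ near $q$ give nearly Tyler's M-estimator of shape, and the breakdown point
is about $\min(1,1/\beta)$.

The gain in resistance comes with a bias at elliptical distributions. It is shown in \cite{TYN} that the eigenvalue ratios estimated by
$\Vh$ are no larger than the true ones, which extends a result of D\"urre, Tyler and Vogel \cite{DTV} for the SSCM. How much smaller
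they can be is examined there numerically, and the trade-off between bias and breakdown for general weight functions is left open.
The bias of $\Sh$ for Tyler's weight is evaluated numerically in \cite{Kammoun}. The available bounds restrict the true scatter matrix.
The SSCM has small bias when the effective rank is large \cite{HanLiu}, or when the dimension is large and the spectrum is bounded
\cite{ESD}. High dimensional results for $\Sh$, such as those in \cite{CM,RKN}, assume a bounded spectrum and take $\beta$
proportional to $q$, so that the breakdown point is again of order $1/q$. The recent papers \cite{NGT,YT} treat other forms of
regularization, with an emphasis on existence, breakdown and computation.

In this paper we solve the trade-off for the estimators $\Vh$, assuming a known center and placing no restriction on the true scatter
matrix. For Tyler's weight and $2<\beta<q$, the population version of $\Vh$ reproduces every eigenvalue ratio to within the factor
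$\beta/(\beta-2)$, however large the dimension and the condition number. For $\beta\le q-1$ we find the best factor exactly, and show
that no other weight function in the class improves on it. The factor is $2$ at a breakdown point of $25\%$, about $4.3$ at $45\%$, and
infinite at $50\%$. A fixed number of further reweighting steps does not move this threshold.

The finite sample picture is less favorable. Tyler's M-estimator is accurate at every elliptical distribution once $n$ is a large
multiple of $q$ \cite{LR}. We show that for fixed $\beta>2$ and $k=\lceil\beta\rceil$, the estimator $\Vh$ needs a sample of size of
order $q^{k/(k-2)}$ to have a uniformly bounded error, and that this order suffices for Tyler's weight. A breakdown point of $25\%$
therefore costs on the order of $q^2$ observations, and one of $1/3$ costs on the order of $q^3$. The lower bound also covers data driven
tuning, provided the selected $\beta$ is at most $k$.

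Section \ref{Sec:Prelim} defines the estimators and the measure of error, and recalls what is needed about breakdown. The exact
trade-off between bias and breakdown is given in Section \ref{Sec:bias}, and the trade-off between sample size and breakdown in
Section \ref{Sec:n}. Section \ref{Sec:conclude} discusses the scope of the results. The proofs are collected in an appendix.

\section{Preliminary concepts} \label{Sec:Prelim}
\subsection{Regularized M-estimators of scatter} \label{Sec:class}
Throughout, $q\ge2$, the center is known to be zero, and inequalities between symmetric matrices refer to the positive semi-definite order.
As in \cite{TYN}, a \emph{weight function} is a continuous non-increasing $u:(0,\infty)\to(0,\infty)$ for which $\psi(s)=su(s)$ is
non-decreasing and $\kappa=\psi(\infty)$ is finite. \emph{Tyler's weight} is $u(s)=\kappa/s$. For $0<\gamma\le1$ and a distribution $F$ on
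$\R^q\setminus\{0\}$, the functionals $\Sigma(F)>0$ and $V(F)$ are defined by
\begin{equation} \label{eq:def}
\Sigma=(1-\gamma)V+\gamma I_q, \qquad V=E_F[u(x^\T\Sigma^{-1}x)\,xx^\T].
\end{equation}
The estimators $\Sh$ and $\Vh$ result when $E_F$ is replaced by the sample average $E_n$. Put
\[ \beta=(1-\gamma)\kappa \qquad\mbox{and}\qquad \beta_0=(1-\gamma)\psi(0+). \]
Then $\beta_0\le\beta$, and for $\gamma<1$ equality holds only for Tyler's weight.

A standard monotonicity argument shows that \eqref{eq:def} has at most one solution. Given two solutions, let $c$ be the smallest number with
$\Sigma\le c\Sigma'$. If $c>1$, then $u(s/c)\le cu(s)$ gives $V\le cV'$, and so $\Sigma\le c\Sigma'-(c-1)\gamma I_q$, contrary to the choice of
$c$. Hence $\Sigma\le\Sigma'$, and by symmetry $\Sigma=\Sigma'$. For Tyler's weight, $\Sh$ exists when $n\ge q>\beta$ and the sample is in
general position, meaning that any $q$ of its points are linearly independent \cite{OT,Sun}.

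The \emph{scale equivariant version} \cite[Section 3.1]{TYN} replaces $\gamma I_q$ in \eqref{eq:def} by $\gamma\sigma^2I_q$, where $\sigma^2$
is the median of $\|x\|^2/q$. For Tyler's weight this only multiplies $V$ by a scalar. We mean the version \eqref{eq:def} unless we say otherwise.

\subsection{Breakdown}
The contamination breakdown point \cite{DH} of $\Vh$ at a sample of size $n$ is the smallest fraction $m/(n+m)$ such that $m$ added points can make $\Vh$
fail to exist, or can drive one of its eigenvalues to zero or infinity. It is one if there is no such $m$. We call its lower limit as $n\to\infty$,
along samples in general position, the \emph{limiting breakdown point} $\epsilon^*$. For either version of $\Vh$,
\begin{equation} \label{eq:bd}
\epsilon^*\le\min(1,1/\beta).
\end{equation}
To see this, place a fraction $\epsilon>1/\beta$ of the data at a point $y$, and let $s=y^\T\Sh^{-1}y$. We have $\Vh\ge\epsilon u(s)yy^\T$ and
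$\Sh\ge(1-\gamma)\Vh$, and so $(1-\gamma)\epsilon\psi(s)\le1$. Thus $s$ stays bounded as $\|y\|\to\infty$, and $\Vh$ explodes. For the version
\eqref{eq:def} with Tyler's weight and $\beta<q$, equality holds in \eqref{eq:bd}. Indeed, by \cite[Theorem 6.1]{TYN}, its breakdown point at a
sample in general position with $n\ge q$ is one if $\beta<1$, and is at least $(n-\beta)/\{(n-1)\beta\}$ if $1\le\beta<q$.

\subsection{Elliptical distributions and distortion}
We write $F\sim Elliptical_q(0,\Sigma_o;F_r)$ for the distribution of $x=r\,\Sigma_o^{1/2}\theta$, where $\Sigma_o>0$, $\theta$ is uniform on the
unit sphere, and $r>0$ is independent of $\theta$ with distribution $F_r$. Only the shape of $\Sigma_o$ is identified, and so we measure error by
the \emph{distortion}
\[ \Delta(V,\Sigma_o)=\cn(\Sigma_o^{-1/2}V\Sigma_o^{-1/2}), \]
where $\cn$ is the ratio of the largest to the smallest eigenvalue. We set $\Delta=\infty$ if $V$ is singular or does not exist. The distortion is
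the smallest $D$ for which $\Sigma_o\le cV\le D\Sigma_o$ for some $c>0$. It equals one exactly when $V\propto\Sigma_o$, and every ratio of ordered
eigenvalues of $V$ is within a factor $\Delta$ of the corresponding ratio for $\Sigma_o$.

\section{The exact trade-off between bias and breakdown} \label{Sec:bias}
The answer is expressed through quadratic forms that interpolate between chi-square variables. Let $z_1,z_2,\ldots$ be independent standard
normal variables. For real $a\ge1$ and $m=\lfloor a\rfloor$, put
\[ Q_a=z_1^2+\cdots+z_m^2+(a-m)z_{m+1}^2 \qquad\mbox{and}\qquad \epsilon(a)=E[z_1^2/Q_a]. \]
The function $\epsilon(a)$ is continuous and strictly decreasing, and it equals $1/a$ at the integers. For $\beta>2$ there is thus a unique
$a(\beta)>2$ with $\epsilon(a(\beta))=1/\beta$, and $\lceil a(\beta)\rceil=\lceil\beta\rceil$. Define
\begin{equation} \label{eq:omega}
\omega(\beta)=\begin{cases} \beta\,E[1/Q_{a(\beta)}], & \beta>2,\\ \infty, & 0\le\beta\le2.\end{cases}
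\end{equation}
By Lemma \ref{Lem:omega}, $\omega$ is continuous and strictly decreasing on $(2,\infty)$, it tends to infinity as $\beta\downarrow2$, and
\begin{equation} \label{eq:simple}
\omega(\beta)\le\frac{\beta}{\beta-2}\quad\mbox{for } \beta>2, \mbox{ with equality for } \beta=3,4,\ldots
\end{equation}

\begin{theorem} \label{Thrm:upper}
Let $0\le\beta<q$. Suppose either that $u$ is Tyler's weight and $F\sim Elliptical_q(0,\Sigma_o;F_r)$ with any given $F_r$, or that
$u(s)=\kappa/(\nu+s)$ with $\nu>0$ and $F$ is normal with mean zero and covariance matrix $\Sigma_o$. Then $V(F)$ exists and
\[ \sup_{\Sigma_o>0}\Delta(V(F),\Sigma_o)\le\omega(\beta), \]
with equality if $\beta\le q-1$.
\end{theorem}

Let $\lambda_{v,j}$ and $\lambda_{o,j}$ be the ordered eigenvalues of $V(F)$ and $\Sigma_o$. In the two settings of the theorem, for $2<\beta<q$
and $i<j$, we obtain
\[ \frac{\lambda_{v,i}}{\lambda_{v,j}}\ \ge\ \Big(1-\frac2\beta\Big)\frac{\lambda_{o,i}}{\lambda_{o,j}}. \]
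This is a converse to the inequality $\lambda_{v,i}/\lambda_{v,j}\le\lambda_{o,i}/\lambda_{o,j}$ of \cite[Theorem 5.2]{TYN}. The second setting,
with $\nu=2$, is the one tabulated in that paper.

The threshold $\beta=2$ has a simple source. Suppose $\beta$ is an integer and $\Sigma_o$ has $\beta$ dominant eigenvalues. The weights then depend
essentially on the dominant coordinates alone, and they behave like $1/\chi^2_\beta$. The variances of the other coordinates are multiplied by
the mean of this weight, which is finite only when $\beta>2$. The main step in the proof is to show that no other spectrum is worse.

The next theorem shows that a different weight function cannot help.

\begin{theorem} \label{Thrm:lower}
Let $u$ be any weight function, let $\beta\le q-1$, and let $F\sim Elliptical_q(0,\Sigma_o;F_r)$. The following hold, with each supremum restricted
to those $F$ at which $V(F)$ exists.
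\begin{itemize}
\item[i)] For every $F_r$, \ $\sup_{\Sigma_o}\Delta(V(F),\Sigma_o)\ge\omega(\beta)$.
\item[ii)] $\sup_{\Sigma_o,F_r}\Delta(V(F),\Sigma_o)\ge\omega(\beta_0)$. In particular, this supremum is infinite if $u$ is bounded.
\item[iii)] For the scale equivariant version, \ $\sup_{\Sigma_o,F_r}\Delta(V(F),\Sigma_o)\ge\omega\{(\beta+\beta_0)/2\}$.
\end{itemize}
\end{theorem}

By \eqref{eq:bd}, a limiting breakdown point of at least $\epsilon$ forces $\beta_0\le\beta\le1/\epsilon$. The two theorems and the strict monotonicity
of $\omega$ therefore give the following.

\begin{corollary} \label{Cor:front}
Let $1/(q-1)\le\epsilon\le1$. Consider all estimators $\Vh$, in either version, with fixed $u$ and $\gamma$ and with $\epsilon^*\ge\epsilon$. Among these,
\[ \min_{u,\gamma}\ \sup_{\Sigma_o,F_r}\Delta(V(F),\Sigma_o)=\omega(1/\epsilon). \]
This value is finite if and only if $\epsilon<1/2$. In that case it is at most $1/(1-2\epsilon)$, and it is attained only by Tyler's weight with
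$\beta=1/\epsilon$.
\end{corollary}

\begin{table}[h]
\centering
\caption{The smallest worst case distortion at limiting breakdown point $\epsilon$, for $q\ge1+1/\epsilon$. \label{Tab:front}}
\vspace*{8pt}
\begin{tabular}{|c|ccccccccc|}
\hline
$\epsilon$ & 0.05 & 0.10 & 0.20 & 0.25 & 1/3 & 0.40 & 0.45 & 0.49 & $\ge0.50$\\ \hline
$\omega(1/\epsilon)$ & 1.11 & 1.25 & 1.67 & 2 & 3 & 3.53 & 4.29 & 6.16 & $\infty$\\ \hline
\end{tabular}
\end{table}

Rounded values are given in Table \ref{Tab:front}. For $1/3<\epsilon<1/2$ the curve is elementary. Write $a=3-\varrho^2$ with $0<\varrho<1$. Since
$E[1/\chi_3^2]=1$, both $E[1/Q_a]$ and $E[(z_1^2+z_2^2+z_3^2)/Q_a]$ equal $h=\varrho^{-1}\mathrm{artanh}\,\varrho$. It follows that
\[ \epsilon=\frac{1-(1-\varrho^2)h}{2\varrho^2} \qquad\mbox{and}\qquad \omega(1/\epsilon)=\frac h\epsilon. \]
Letting $\varrho\uparrow1$ shows that $\omega(1/\epsilon)$ grows only like $\log\{1/(1-2\epsilon)\}$ as $\epsilon\uparrow1/2$.

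\begin{remark} \label{Rem:Sigma}
Removing the identity term is essential. The proof of Theorem \ref{Thrm:lower} also shows that $\sup_{\Sigma_o}\Delta(\Sigma(F),\Sigma_o)=\infty$ for
every weight function and every $F_r$ whenever $\beta\le q-1$.
\end{remark}

One may try to reduce the bias by reweighting, as Croux, Dehon and Yadine \cite{CDY} did for the SSCM. Put $V^{(0)}=V(F)$ and
\[ V^{(l+1)}=q\,E_F\big[xx^\T/\{x^\T(V^{(l)})^{-1}x\}\big], \qquad l=0,1,\ldots \]
Reweighting is very effective below the threshold, but a fixed number of steps does not remove the threshold.

\begin{theorem} \label{Thrm:steps}
Let $u$ be Tyler's weight, $\beta\le q-1$, $l\ge0$ and $F\sim Elliptical_q(0,\Sigma_o;F_r)$. At any sample that spans $\R^q$, the breakdown point of the
sample version of $V^{(l)}$ is at least that of $\Vh$. Furthermore,
\begin{itemize}
\item[i)] for $\beta>2$, \ $\sup_{\Sigma_o}\Delta(V^{(l)},\Sigma_o)\le1+\{\omega(\beta)-1\}\{2/(q+2)\}^l$, and
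\item[ii)] for $\beta\le2$, \ $\sup_{\Sigma_o}\Delta(V^{(l)},\Sigma_o)=\infty$.
\end{itemize}
\end{theorem}
\noindent
For example, when $q=50$ a single step gives a limiting breakdown point of $45\%$ together with a population distortion below $1.13$ at every
elliptical distribution.

\section{The trade-off between sample size and breakdown} \label{Sec:n}
Suppose now that $x_1,\ldots,x_n$ is a random sample from an elliptical distribution. When the weights behave like $1/\chi^2_k$, the largest of them is
of order $n^{2/k}$. The clean observation that receives this weight then contributes an eigenvalue of order $qn^{2/k-1}$ to the standardized estimate. The
next theorem shows that this cannot be avoided as long as $\beta\le k$. To allow both $\kappa$ and $\gamma$ to be tuned, fix a weight function $u_o$
for which $\psi_o(s)=su_o(s)$ has limit $\psi_o(\infty)=1$, and let $\Vh_{\kappa,\gamma}$ be the estimator \eqref{eq:def} with $u=\kappa u_o$.

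\begin{theorem} \label{Thrm:nlower}
For each $0<\delta<1$ there is a $c_\delta>0$, depending only on $\delta$, with the following property. Let $k\ge1$ be an integer, let $n\ge q\ge k+1$, and fix
$u_o$ and $F_r$. Draw the sample from $Elliptical_q(0,\Sigma_K;F_r)$, where $\Sigma_K=\diag(KI_k,I_{q-k})$. If $K$ is large enough, then with probability at least
$1-\delta$,
\[ \Delta(\Vh_{\kappa,\gamma},\Sigma_K)\ \ge\ c_\delta\,\frac{\max(1,\beta)}{k}\,\big\{(q-k)\,n^{2/k-1}+1_{\{k=2\}}\log n\big\} \]
simultaneously for all $(\kappa,\gamma)$ with $\beta=(1-\gamma)\kappa\le k$.
\end{theorem}

Because the bound is simultaneous, it applies to any rule that selects the tuning constants from the range $\beta\le k$. One option considered in
\cite[Section 6.1]{TYN} is to secure a $50\%$ breakdown point by cross validating over $\beta\le2$ only. For $q\ge3$ the worst case distortion is then at least of order
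$q+\log n$, whichever criterion is used.

For Tyler's weight the lower bound has the right order. Put
\[ R_k(n,q)=1+q\,n^{2/k-1}+1_{\{k=2\}}\log n. \]

\begin{theorem} \label{Thrm:nupper}
Let $u$ be Tyler's weight, fix $\beta\ge0$, and let $k=\max(1,\lceil\beta\rceil)$ and $q>\beta$. Draw the sample from $Elliptical_q(0,\Sigma_o;F_r)$.
\begin{itemize}
\item[i)] For each $0<\delta<1$ there is a $C$, depending only on $\beta$ and $\delta$, such that for $n\ge Cq$,
\[ \sup_{\Sigma_o,F_r}P\{\Delta(\Vh,\Sigma_o)>C\,R_k(n,q)\}\le\delta. \]
\item[ii)] If $\beta>2$ and $n/q^{k/(k-2)}\to\infty$, with $q$ fixed or growing, then for each $\delta>0$,
\[ \sup_{\Sigma_o,F_r}P\{\Delta(\Vh,\Sigma_o)>\omega(\beta)+\delta\}\to0. \]
\end{itemize}
\end{theorem}

For $q\ge k+1$ we have $q-k\ge q/(k+1)$, and $\Delta\ge1$ always. So for Tyler's weight, fixed $\beta\le q-1$ and $n\ge Cq$, the worst case distortion has exact order
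$R_k(n,q)$. For $\beta\le1$, which includes the SSCM, this order is $qn$, and for $1<\beta\le2$ it is $q+\log n$. These orders increase with $n$, which is possible because
the least favorable $\Sigma_o$ depends on $n$. For $\beta>2$ the worst case distortion is bounded if and only if $n$ is at least of order $q^{k/(k-2)}$. When
$1/\epsilon^*$ is an integer greater than two, the number $1/(1-2\epsilon^*)$ is thus both the worst case bias factor and the exponent of the required sample size.

\begin{remark} \label{Rem:prop}
The constant $c_\delta$ does not depend on $k$. If $q\le n\le Cq$ and $k=\max(1,\lceil\beta\rceil)\le q/2$, then the bound in Theorem \ref{Thrm:nlower} is at least
$c_\delta\,q^{2/k}/(4C)$. So when $n$ is proportional to $q$, an estimator \eqref{eq:def} with non-random tuning constants can have a bounded worst case distortion only if $\beta$ is at
least of order $\log q$. Its breakdown point is then $O(1/\log q)$.
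\end{remark}

\section{Concluding remarks and open questions} \label{Sec:conclude}
Within the class \eqref{eq:def}, the results support Tyler's weight with $\beta>2$. The population bias is then moderate at every elliptical distribution, and in high
dimensions it is the sample size that limits how small $\beta$ can be if uniform accuracy is wanted.

The lower bounds concern this class and not all estimators. For instance, inverting the eigenvalue map of the SSCM gives a consistent estimator of shape \cite{DTV}. Nor do they apply to
tuning rules that may select $\beta$ close to $q$ on clean data, such as the unrestricted median based rules of \cite{TYN}. The upper bounds describe the error at the uncontaminated
model, and they are not bounds on the maximum bias under contamination.

Three questions remain. We have not treated an estimated center. Theorem \ref{Thrm:nlower} covers the scale equivariant version only for Tyler's weight, for which the two versions have
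the same shape. Finally, the constant in Theorem \ref{Thrm:nupper} depends on $\beta$, and so we have not shown that the order $1/\log q$ in Remark \ref{Rem:prop} is attainable.

\section*{Appendix: Proofs}
Let $z\sim N_q(0,I_q)$. For $\nu\ge0$ and $B=\diag(b_1,\ldots,b_q)$ with $b_1\ge\cdots\ge b_q>0$, put
\[ W=\nu+z^\T Bz,\qquad v_j=E[z_j^2/W],\qquad s_j=b_jv_j. \]
We take $\nu=0$ unless stated otherwise. The identity $1/W=\frac12\int_0^\infty e^{-tW/2}dt$ gives
\begin{equation} \label{eq:int}
v_j=\frac12\int_0^\infty\frac{L(t)}{1+tb_j}\,dt,\qquad E[1/W]=\frac12\int_0^\infty L(t)\,dt,
\end{equation}
where $L(t)=e^{-\nu t/2}\prod_j(1+tb_j)^{-1/2}$. For $\nu=0$ the first formula is that of \cite[Proposition 3]{DTV}. From \eqref{eq:int}, $v_1\le\cdots\le v_q\le E[1/W]$ and
$s_1\ge\cdots\ge s_q$. The same formulas apply to $Q_a$, with
\[ L_a(t)=(1+t)^{-m/2}(1+\vartheta t)^{-1/2},\qquad m=\lfloor a\rfloor,\quad \vartheta=a-m. \]
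Integrals without limits are over $0<t<\infty$, and $\|\cdot\|$ denotes the Euclidean or the operator norm.

\subsection*{\small\emph{Proof of Theorem \ref{Thrm:upper}}}
\begin{lemma} \label{Lem:omega}
On $(2,\infty)$ the function $\omega$ is finite, continuous and strictly decreasing. It satisfies $\omega(2+)=\infty$ and \eqref{eq:simple}.
\end{lemma}
\begin{proof}
For $a>2$ we have $L_a(t)=O(t^{-3/2})$, and $L_a$ decreases with $a$. This gives finiteness and, by dominated convergence, continuity. Monotone convergence and $\int L_2=\infty$ give
$\omega(2+)=\infty$. With $a=a(\beta)$, the number $1/\omega(\beta)$ is the mean of $1/(1+t)$ under the density proportional to $L_a$. For $a'>a$ the ratio $L_{a'}/L_a$ is strictly decreasing
in $t$, and so this mean is strictly increasing in $a$.

Next, $-L_a'$ is a probability density with mean $\int L_a$, and
\[ \frac{L_a(t)}{2(1+t)}=-L_a'(t)\,g(t),\qquad\mbox{where}\quad g(t)=\Big\{m+\frac{\vartheta(1+t)}{1+\vartheta t}\Big\}^{-1}. \]
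Since $g$ is non-increasing, $t$ and $g(t)$ have non-positive covariance under this density. Hence
\[ 1-\frac1{\omega(\beta)}=\frac{2\int t\,g\,(-L_a')}{\int t\,(-L_a')}\le2\int g\,(-L_a')=2\epsilon(a)=\frac2\beta. \]
For an integer $\beta\ge3$ we have $a=\beta$ and $E[1/Q_a]=1/(\beta-2)$.
\end{proof}

The next lemma identifies the least favorable spectrum. Its proof is a sign change argument of the kind developed in \cite{Karlin}.

\begin{lemma} \label{Lem:ext}
For any $\nu\ge0$ and $B$, if $s_1<1/2$ then $v_q/v_1\le\omega(1/s_1)$.
\end{lemma}
\begin{proof}
Rescale $\nu$ and $B$ so that $b_1=1$, and let $a=a(1/s_1)=m+\vartheta$. Then $v_1=s_1=\epsilon(a)$, that is,
\begin{equation} \label{eq:match}
\int\frac{L(t)-L_a(t)}{1+t}\,dt=0.
\end{equation}
For $0<y<1$ let $N(y)=\#\{j:b_j>y\}$ and $N_a(y)=m+1_{\{y<\vartheta\}}$. Put $y_0=b_{m+1}$, with $y_0=0$ if $q\le m$. For $y<y_0$ we have $N(y)\ge m+1\ge N_a(y)$, and for $y>y_0$ we have
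$N(y)\le m\le N_a(y)$. Since $\log(1+tb)=\int_0^bt(1+ty)^{-1}dy$,
\[ \frac{2(1+ty_0)}{t}\log\frac{L_a(t)}{L(t)}=\nu(1+ty_0)+\int_0^1\{N(y)-N_a(y)\}\frac{1+ty_0}{1+ty}\,dy. \]
The last fraction increases in $t$ when $y<y_0$ and decreases in $t$ when $y>y_0$. The right side is therefore non-decreasing in $t$. In view of \eqref{eq:match}, there is a $0<t_0<\infty$
such that $L\ge L_a$ on $(0,t_0)$ and $L\le L_a$ on $(t_0,\infty)$. Consequently, for all $t$,
\[ L(t)-L_a(t)\le\frac{1+t_0}{1+t}\{L(t)-L_a(t)\}. \]
Integrating and using \eqref{eq:match} gives $v_q\le E[1/W]\le E[1/Q_a]=v_1\,\omega(1/s_1)$.
\end{proof}

For Tyler's weight $V(F)$ does not depend on $F_r$. In both settings of the theorem we may thus take $F$ normal, $u(s)=\kappa/(\nu+s)$ with $\nu\ge0$, and
$\Sigma_o=\diag(\lambda_{o,j})$. Consider the function
\[ \beta E[\log W]-\sum_j\log b_j+\gamma\sum_jb_j/\lambda_{o,j} \]
of $(b_1,\ldots,b_q)\in(0,\infty)^q$, with the $b_j$ not necessarily ordered. With $b_*=\max_jb_j$, it is bounded below by
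\[ \beta E[\log z_1^2]-(q-\beta)\log b_*+\gamma b_*/\|\Sigma_o\|+\sum_j\log(b_*/b_j). \]
Since $\beta<q$, its sublevel sets are compact and it has a minimizer. There, $1/b_j=\beta v_j+\gamma/\lambda_{o,j}$ for all $j$. By sign symmetry $E[zz^\T/W]$ is diagonal, and so
$\Sigma=\diag(\lambda_{o,j}/b_j)$ and $V=\kappa\,\diag(\lambda_{o,j}v_j)$ solve \eqref{eq:def}. Relabel the coordinates so that the $b_j$ are ordered. The same equations show that $\beta s_1<1$. For
$\beta>2$, the two lemmas give
\[ \Delta(V(F),\Sigma_o)=v_q/v_1\le\omega(1/s_1)\le\omega(\beta). \]
For $\beta\le2$ the bound is trivial. Equality for $\beta\le q-1$ follows from Theorem \ref{Thrm:lower}(i), which is proved next. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thrm:lower}}}
\textbf{Part a:} We first construct nearly extremal matrices. Let $0\le\beta'\le q-1$. Put $a=a(\beta')$ if $\beta'>2$, and $a=\max(1,\lceil\beta'\rceil)$ otherwise. The form $Q_a$ has
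$\lceil a\rceil\le q-1$ positive coefficients. Let $B_\eta$ be the diagonal matrix with these coefficients as its first entries and a small $\eta>0$ in the remaining positions. Since
$z^\T B_\eta z>Q_a$ almost surely, $s_1<\epsilon(a)$. By monotone convergence, $v_1\to\epsilon(a)$ and $v_q\to E[1/Q_a]$ as $\eta\downarrow0$, and the latter is infinite for $a\in\{1,2\}$. Thus, at $B_\eta$,
\begin{equation} \label{eq:Beta}
\beta's_1<1,\qquad\mbox{and}\qquad v_q/v_1\to\omega(\beta')\ \mbox{ as }\eta\downarrow0.
\end{equation}

\noindent
\textbf{Part b:} We now choose $\Sigma_o$ so that $\Sigma(F)^{-1}\Sigma_o$ equals a given $B$. Let
\[ \bar\psi(w)=E[\psi(r^2w)],\qquad \bar v_j=E\Big[\bar\psi(\theta^\T B\theta)\frac{\theta_j^2}{\theta^\T B\theta}\Big],\qquad \alpha_j=(1-\gamma)b_j\bar v_j. \]
If all $\alpha_j<1$, put
\begin{equation} \label{eq:inverse}
\Sigma=\diag\{\gamma/(1-\alpha_j)\}\qquad\mbox{and}\qquad\Sigma_o=B\Sigma.
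\end{equation}
For $F\sim Elliptical_q(0,\Sigma_o;F_r)$, the expectation in \eqref{eq:def} is $V=\Sigma_o\,\diag(\bar v_j)$, and
$(1-\gamma)V+\gamma I_q=\diag(\alpha_j)\Sigma+\gamma I_q=\Sigma$. So these matrices are $\Sigma(F)$ and $V(F)$.

Suppose that along a sequence of radial distributions $\bar\psi$ converges pointwise to a constant $\kappa'>0$, and let $\beta'=(1-\gamma)\kappa'\le\beta$. Take $B=B_\eta$. Then $\bar v_j\to\kappa'v_j$ and
$\alpha_j\to\beta's_j<1$. The construction \eqref{eq:inverse} eventually applies, and $\Delta(V(F),\Sigma_o)\to v_q/v_1$. By \eqref{eq:Beta}, the supremum of the distortion over $\Sigma_o$ and these radial
distributions is at least $\omega(\beta')$. Also $\Delta(\Sigma(F),\Sigma_o)=1/\eta$, which together with the first choice below proves Remark \ref{Rem:Sigma}. \\

\noindent
\textbf{Part c:} For (i), use the radial variables $lr$ with $l\to\infty$. Here $\kappa'=\kappa$, and the factor $l$ can be absorbed into $\Sigma_o$ without changing the distortion. For (ii), let $r=l$ with probability $p>0$
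and $r=1/l$ otherwise. Then $\beta'=p\beta+(1-p)\beta_0$, and $\omega(\beta')\to\omega(\beta_0)$ as $p\downarrow0$ by Lemma \ref{Lem:omega}. If $u$ is bounded, then $\beta_0=0$.

For (iii), let $r$ take each of the values $l$ and $1/l$ with probability $(1-1/l)/2$, and a value $r_0>0$ with probability $1/l$. Then $\beta'=(\beta+\beta_0)/2$, and the limits in Part b are uniform in $r_0$. For large $l$, the
matrix $\Sigma_o$ in \eqref{eq:inverse} is continuous in $r_0$, and its eigenvalues lie in a compact subset of $(0,\infty)$ that depends on neither $l$ nor $r_0$. The median of $\theta^\T\Sigma_o\theta$ is unique and continuous in
$\Sigma_o$. By the intermediate value theorem, we can choose $r_0$ so that $r_0^2\,\theta^\T\Sigma_o\theta$ has median $q$. For large $l$ we have $\|x\|^2>2q$ when $r=l$ and $\|x\|^2<q/2$ when $r=1/l$. Hence $\|x\|^2$ has the
unique median $q$. Thus $\sigma^2=1$, the two versions of $V(F)$ coincide, and Part b applies. \qed

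\subsection*{\small\emph{Proof of Theorem \ref{Thrm:steps}}}
The argument for the breakdown point is like that in \cite{CDY}. If $m$ points are added to the sample $x_1,\ldots,x_n$, then
\[ \lambda_{\min}(\Vh^{(l)})\,\frac q{n+m}\sum_{i=1}^n\frac{x_ix_i^\T}{x_i^\T x_i}\ \le\ \Vh^{(l+1)}\ \le\ q\,\Vh^{(l)}. \]
So if $\Vh^{(l)}$ stays in a compact set of positive definite matrices, so does $\Vh^{(l+1)}$.

Let $b_1\ge\cdots\ge b_q$ be the eigenvalues of $\Sigma_o^{1/2}(V^{(l)})^{-1}\Sigma_o^{1/2}$. The distortions of $V^{(l)}$ and $V^{(l+1)}$ are then $b_1/b_q$ and $v_q/v_1$. Put $J(t)=L(t)/(1+tb_1)$ and
$\phi_j(t)=tb_j/(1+tb_j)$. By \eqref{eq:int},
\[ \frac{v_q}{v_1}-1=\Big(\frac{b_1}{b_q}-1\Big)\frac{\int\phi_qJ}{\int J}. \]
Now $-tJ'/J=\phi_1+\frac12\sum_j\phi_j\ge(q+2)\phi_q/2$, and $\int(-tJ')=\int J$. The last fraction is thus at most $2/(q+2)$, and (i) follows from Theorem \ref{Thrm:upper} by induction.

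For (ii), let $k=\max(1,\lceil\beta\rceil)\le2$, so that $B_\eta=\diag(I_k,\eta I_{q-k})$, and take $\Sigma_o$ from \eqref{eq:inverse}. The function $f(\eta)=v_1/v_q$, evaluated at $B_\eta$, tends to zero with $\eta$ by
\eqref{eq:Beta}. By symmetry within the two blocks and induction, $\Sigma_o^{1/2}(V^{(l)})^{-1}\Sigma_o^{1/2}\propto B_{\eta_l}$, where $\eta_0=f(\eta)$ and $\eta_{l+1}=f(\eta_l)$. The distortion $1/\eta_l$ tends to infinity as
$\eta\downarrow0$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{Thrm:nlower}}}
\begin{lemma} \label{Lem:ball}
If $D\ge0$ has eigenvalues $d_1\ge\cdots\ge d_q$ with $\sum_{j\ge k}d_j\ge d>0$, then $P(z^\T Dz\le t)\le e^{1/2}(kt/d)^{k/2}$ for all $t>0$.
\end{lemma}
\begin{proof}
The probability is at most $e^{1/2}E[e^{-z^\T Dz/(2t)}]=e^{1/2}\prod_j(1+d_j/t)^{-1/2}$. Split the indices into residue classes modulo $k$. The sum of the $d_j$ over each class is at least
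$d_k+d_{2k}+\cdots\ge d/k$. Hence $\prod_j(1+d_j/t)\ge\{d/(kt)\}^k$.
\end{proof}

Write $x_i=\Sigma_K^{1/2}y_i$, where the spherical vectors $y_i$ do not depend on $K$. Split $y_i$ into its first $k$ coordinates $\xi_i$ and its other coordinates $\zeta_i$, and partition matrices accordingly. Almost surely
all $\xi_i\ne0$ and $\mu=\lambda_{\min}(E_n[yy^\T])>0$. Fix such $y_i$, and let $Y=\max_i\|y_i\|^2$. We need only consider those $(\kappa,\gamma)$ with $\beta\le k$ for which $\Sh$ exists. Put
\[ S=\gamma\Sh^{-1}\le I_q,\qquad A=\Sigma_K^{1/2}S\,\Sigma_K^{1/2},\qquad \tau=\|A\|,\qquad W_i=x_i^\T\Sh^{-1}x_i=y_i^\T Ay_i/\gamma. \]

\noindent
\textbf{Part a:} We show that $\tau\to\infty$ as $K\to\infty$, uniformly in $(\kappa,\gamma)$. By \eqref{eq:def}, $\tr(I_q-S)=\beta E_n[\psi_o(W)]\le\beta$. Therefore
\begin{equation} \label{eq:trace}
k\tau\ge\tr(A_{11})=K\,\tr(S_{11})\ge K\{k-\beta+\tr(I_{q-k}-S_{22})\}.
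\end{equation}
Suppose $\tau\le\tau_0$. The monotonicity of $u_o$ and $\psi_o$ gives $u_o(W_i)\ge u_o(\tau_0Y/\gamma)\ge\gamma u_o(\tau_0Y)$. Hence $\Sh\ge\gamma(1+\beta c)I_q$ with $c=\mu\,u_o(\tau_0Y)>0$. The factor in braces in
\eqref{eq:trace} is then at least $k-\beta+\beta c/(1+\beta c)$, which has a positive minimum over $0\le\beta\le k$. So $\tau\le\tau_0$ is impossible once $K$ exceeds a bound that does not depend on $(\kappa,\gamma)$. \\

\noindent
\textbf{Part b:} The distortion equals $\cn(M)$, where $M=(\tau/\gamma)E_n[u_o(W)yy^\T]$. Let $v$ be a unit eigenvector of $A$ for the eigenvalue $\tau$. Since $(\tau/\gamma)(v^\T y_i)^2\le W_i$, we have
$v^\T Mv\le E_n[\psi_o(W)]\le1$. Equation \eqref{eq:def} also gives $\beta M\le\tau A^{-1}$, and so $\beta v^\T Mv\le1$. Thus $\lambda_{\min}(M)\le1/\max(1,\beta)$.

Since $A_{22}\le I_{q-k}$, the triangle inequality gives $W_i\le\tau w_i/\gamma$, where $w_i=(\|\xi_i\|+\tau^{-1/2}\|\zeta_i\|)^2$. Using the monotonicity of $u_o$ and $\psi_o$ again,
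\[ M\ \ge\ E_n[\psi_o(\tau w)\,yy^\T/w]\ \to\ E_n[yy^\T/\|\xi\|^2]\qquad\mbox{as }\tau\to\infty. \]
By Part a, if $K$ is large enough, then with probability at least $1-\delta/4$ and for all $(\kappa,\gamma)$ under consideration,
\begin{equation} \label{eq:Tn}
\Delta(\Vh_{\kappa,\gamma},\Sigma_K)\ge\tfrac12\max(1,\beta)\,T_n,\qquad\mbox{where}\quad T_n=\big\|E_n[\zeta\zeta^\T/\|\xi\|^2]\big\|.
\end{equation}

\noindent
\textbf{Part c:} The statistic $T_n$ does not depend on the lengths of the $y_i$, and so we may take these vectors to be standard normal. Let $i_*$ minimize $\|\xi_i\|$. Then
$T_n\ge\|\zeta_{i_*}\|^2/(n\|\xi_{i_*}\|^2)$, and $\|\zeta_{i_*}\|^2\sim\chi^2_{q-k}$. Lemma \ref{Lem:ball}, in the case $k=1$, gives $P\{\|\zeta_{i_*}\|^2\le t(q-k)\}\le(et)^{1/2}$, which equals $\delta/4$ for
$t=\delta^2/(16e)$.

Let $\ell=8/\delta$. We claim that $P\{\|\xi_{i_*}\|^2>2k\ell^3n^{-2/k}\}\le\delta/4$. If $n<\ell$, the threshold exceeds $2k\ell$ and Markov's inequality suffices. If $n\ge\ell$, put $t=(\ell/n)^{2/k}\le1$. A change of variables in the
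chi-square density gives
\[ P(\chi_k^2\le2kt)\ge t^{k/2}P(\chi_k^2\le2k)\ge\ell/(2n). \]
Hence $P\{\|\xi_{i_*}\|^2>2kt\}\le e^{-\ell/2}\le\delta/4$, which proves the claim. With probability at least $1-\delta/2$ we thus have
\begin{equation} \label{eq:Tlow}
T_n\ge c'_\delta\,k^{-1}(q-k)\,n^{2/k-1},
\end{equation}
where $c'_\delta>0$ depends only on $\delta$.

For $k=2$, $T_n$ is also at least the average of the independent variables $1_{\{|\zeta_{i1}|\ge1\}}\min(n,\|\xi_i\|^{-2})$. Since $P(\|\xi_i\|^{-2}>t)=1-e^{-1/(2t)}$, each has mean at least $c_0\log n$, for an absolute constant
$c_0>0$, and second moment at most $n$. By Chebyshev's inequality, $c_0\log n\le T_n+2\delta^{-1/2}$ with probability at least $1-\delta/4$. On the event \eqref{eq:Tlow} we have $T_n\ge c'_\delta/2$, and so $\log n$ is at most a multiple of
$T_n$ depending only on $\delta$. Combining these bounds with \eqref{eq:Tn} completes the proof. \qed

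\subsection*{\small\emph{Proof of Theorem \ref{Thrm:nupper}}}
We may assume that $\Sigma_o$ is diagonal with non-increasing entries and that $x_i=\Sigma_o^{1/2}z_i$, where now $z_1,\ldots,z_n$ denote independent $N_q(0,I_q)$ vectors. Let
$\mathcal{A}=\{A\ge0:\tr(A)=1\}$, and for $A>0$ put
\[ M_n(A)=E_n\Big[\frac{zz^\T}{z^\T Az}\Big]\qquad\mbox{and}\qquad M(A)=E\Big[\frac{zz^\T}{z^\T Az}\Big]. \]
The difficulty is that the weights in $\Vh$ are both heavy tailed and dependent on the whole sample. We bound them by independent weights, using a small ball argument in the spirit of \cite{KM}.

\begin{lemma} \label{Lem:ulln}
Let $n\ge q$ and let $f$ be Lipschitz on $[0,\infty)$. Then $E\sup_{A\in\mathcal{A}}|(E_n-E)f(z^\T Az)|\le C_f(q/n)^{1/2}$, where $C_f$ depends only on $f$. If $f$ is also bounded, then
$E\sup_{A\in\mathcal{A}}\|(E_n-E)[f(z^\T Az)zz^\T]\|\to0$ as $q/n\to0$.
\end{lemma}
\begin{proof}
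For a class $\mathcal{G}$ of functions let $\mathcal{R}(\mathcal{G})=E\sup_{g\in\mathcal{G}}|n^{-1}\sum_i\sigma_ig(z_i)|$, with independent random signs $\sigma_i$. We use three standard facts. Symmetrization
\cite[Lemma 6.3]{LT} gives $E\sup_g|(E_n-E)g|\le2\mathcal{R}(\mathcal{G})$, and $\mathcal{R}(\mathcal{G})\le2E\sup_g|E_ng|$ for centered classes. Contraction \cite[Theorem 4.12]{LT} gives
$\mathcal{R}(\phi\circ\mathcal{G})\le2\,\mathrm{Lip}(\phi)\mathcal{R}(\mathcal{G})+|\phi(0)|n^{-1/2}$. Finally, $E\|E_n[zz^\T]-I_q\|\le C(q/n)^{1/2}$ for $n\ge q$ \cite[Theorem 4.7.1]{Ver}.

The class $\{z^\T Az:A\in\mathcal{A}\}$ has $\mathcal{R}=E\|n^{-1}\sum_i\sigma_iz_iz_i^\T\|=O\{(q/n)^{1/2}\}$ by the first and third facts, and the first assertion follows by contraction. For unit vectors $v$ we have
$vv^\T\in\mathcal{A}$. Fix $T>0$ and let $g(s)=\min(s,T)$. The identity $4fg=(f+g)^2-(f-g)^2$ and contraction show that the class of products $f(z^\T Az)\,g((v^\T z)^2)$ also has $\mathcal{R}=O\{(q/n)^{1/2}\}$. By the first assertion,
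replacing $(v^\T z)^2$ by $g((v^\T z)^2)$ changes the expected supremum by at most $\sup|f|\,[\,2E(\chi_1^2-T)_++O\{(q/n)^{1/2}\}]$. Let $q/n\to0$ and then $T\to\infty$.
\end{proof}

\begin{lemma} \label{Lem:tail}
Let $D\ge0$ be non-random, $p(t)=P(z^\T Dz\le t)$ and $H(t)=E_n[1_{\{z^\T Dz\le t\}}zz^\T]$. Then $\|EH(t)\|\le p(t)$ and $E\|H(t)\|\le8\{p(t)+(q/n)\log9\}$.
\end{lemma}
\begin{proof}
Let $\|v\|=1$. The probability $P(z^\T Dz\le t\mid v^\T z=s)$ is even in $s$, and it is log-concave by Pr\'ekopa's theorem on marginals \cite{Prekopa}. So it is non-increasing in $|s|$. For non-decreasing $g\ge0$ this gives the
Khatri--\v{S}id\'ak type inequality
\[ E[g(|v^\T z|)1_{\{z^\T Dz\le t\}}]\le p(t)\,E[g(|v^\T z|)]. \]
The choice $g(s)=s^2$ proves the first bound. The choice $g(s)=e^{s^2/4}-1$, for which $E[g(|v^\T z|)]=\sqrt2-1$, yields $E\exp\{nv^\T H(t)v/4\}\le e^{np(t)}$. The unit sphere has a $1/4$-net of at most $9^q$ points, and
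$\|H(t)\|$ is at most twice the maximum of $v^\T H(t)v$ over this net \cite[Chapter 4]{Ver}. By Jensen's inequality, the expected maximum is at most $(4/n)\log(9^qe^{np(t)})$.
\end{proof}

\noindent
\textbf{Part a:} From now on $A\in\mathcal{A}$ denotes the multiple of $\Sigma_o^{1/2}\Sh^{-1}\Sigma_o^{1/2}$ with trace one, and $W_i=z_i^\T Az_i$. By \eqref{eq:def}, for some random $\tau>0$,
\begin{equation} \label{eq:A}
A^{-1}=\tau\Sigma_o^{-1}+\beta M_n(A),\qquad\mbox{and}\qquad\Delta(\Vh,\Sigma_o)=\cn\{M_n(A)\}.
\end{equation}
For $\beta>0$ let $\rho=1-(k-1)/\beta>0$ and $\eta=\min\{1/4,1/(2\beta),\rho/2\}$. For $\beta=0$ let $\eta=1/4$. Define $w_0$ by $(2ew_0)^{1/2}=\eta/2$, and let $\mathcal{E}$ be the event that
\[ \|E_n[zz^\T]\|\le2\qquad\mbox{and}\qquad E_n[1_{\{z^\T A'z<w_0\}}]\le\eta\ \mbox{ for all }A'\in\mathcal{A}. \]
Apply Lemma \ref{Lem:ulln} to the continuous piecewise linear $f$ that is one on $[0,w_0]$ and zero beyond $2w_0$. Its mean is at most $\eta/2$ by Lemma \ref{Lem:ball}, and so Markov's inequality gives
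$P(\mathcal{E})\ge1-C_\beta(q/n)^{1/2}$.

On $\mathcal{E}$, at most a quarter of the $W_i$ exceed $8$. Also, for any unit vector $v$, at most a quarter of the $(v^\T z_i)^2$ are below $w_0$. Hence
\begin{equation} \label{eq:low}
M_n(A)\ge(w_0/16)I_q.
\end{equation}

\noindent
\textbf{Part b:} We show that there is a non-random $D=\diag(d_1,\ldots,d_q)>0$, with non-increasing entries, such that
\begin{equation} \label{eq:D}
A\ge D\ \mbox{ on }\mathcal{E},\qquad\mbox{and}\qquad\textstyle\sum_{j\ge k}d_j\ge d,
\end{equation}
where $d>0$ depends only on $\beta$. For $\beta=0$ take $D=A=\Sigma_o/\tr(\Sigma_o)$. Suppose then that $\beta>0$ and that $\mathcal{E}$ occurs.

For a unit vector $v$, the Cauchy--Schwarz inequality gives $(v^\T z_i)^2/W_i\le v^\T A^{-1}v$. Using this for the points with $W_i<w_0$, we get $M_n(A)\le\eta A^{-1}+(2/w_0)I_q$. Since $\beta\eta\le1/2$, \eqref{eq:A} and
\eqref{eq:low} imply
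\[ \tau\Sigma_o^{-1}+(\beta w_0/16)I_q\ \le\ A^{-1}\ \le\ 2\tau\Sigma_o^{-1}+(4\beta/w_0)I_q. \]
So $c_1D_\tau\le A\le C_1D_\tau$, where $D_\tau=(I_q+\tau\Sigma_o^{-1})^{-1}$ and $c_1,C_1>0$ depend only on $\beta$. Let $\Lambda(\tau)$ be the sum of the diagonal entries of $D_\tau$ with index $j\ge k$.

To bound $\Lambda(\tau)$ from below, consider the unit vectors $U_i=A^{1/2}z_i/W_i^{1/2}$. By \eqref{eq:A},
\begin{equation} \label{eq:U}
E_n[UU^\T]=A^{1/2}M_n(A)A^{1/2}\le I_q/\beta.
\end{equation}
Let $\Pi$ be the orthogonal projection whose kernel is spanned by the first $k-1$ columns of $A^{1/2}$. By \eqref{eq:U}, $E_n\|\Pi U\|^2\ge1-(k-1)/\beta=\rho$. Let $\tilde z_i$ be $z_i$ with its first $k-1$ coordinates set to zero. Then
$\Pi A^{1/2}z_i=\Pi A^{1/2}\tilde z_i$, and so $\|\Pi U_i\|^2\le\min\{1,C_1\tilde z_i^\T D_\tau\tilde z_i/W_i\}$. Averaging over $i$ gives
\[ \rho\le\eta+2C_1\Lambda(\tau)/w_0. \]
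Therefore $\Lambda(\tau)\ge c_2=\min\{1/2,\rho w_0/(4C_1)\}$. The function $\Lambda$ decreases continuously and strictly from $q-k+1\ge1$ to zero. So $\tau\le\tau_*$, where $\tau_*$ is the non-random solution of
$\Lambda(\tau_*)=c_2$. Thus \eqref{eq:D} holds with $D=c_1D_{\tau_*}$ and $d=c_1c_2$. \\

\noindent
\textbf{Part c:} Let $Y_i=z_i^\T Dz_i$ and $G(t)=E_n[1_{\{Y\le t\}}zz^\T/Y]$. By Lemma \ref{Lem:ball}, $p(t)\le C_\beta t^{k/2}$. Given $\delta'>0$, a union bound provides a constant $0<c\le1$, depending only on $\beta$ and $\delta'$, such that
the event $\mathcal{E}'=\{\min_iY_i>t_n\}$ with $t_n=cn^{-2/k}$ has probability at least $1-\delta'$. On $\mathcal{E}'$, for $t\ge t_n$,
\[ G(t)=\frac{H(t)}t+\int_{t_n}^t\frac{H(y)}{y^2}\,dy. \]
By Lemma \ref{Lem:tail},
\begin{equation} \label{eq:G}
E\big[\|G(t)\|1_{\mathcal{E}'}\big]\le C_{\beta,\delta'}\Big\{qn^{2/k-1}+t^{k/2-1}+\int_{t_n}^ty^{k/2-2}dy\Big\}.
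\end{equation}
For $t=1$ the integral is $O(n)$, $O(\log n)$ or $O(1)$ according as $k=1$, $k=2$ or $k\ge3$. In each case the right side is $O\{R_k(n,q)\}$. On $\mathcal{E}$, \eqref{eq:D} gives $M_n(A)\le M_n(D)\le2I_q+G(1)$. Take $\delta'=\delta/3$, and
$n/q$ so large that $P(\mathcal{E})\ge1-\delta/3$. Markov's inequality and \eqref{eq:low} now prove (i). \\

\noindent
\textbf{Part d:} In (ii) we have $k\ge3$ and $qn^{2/k-1}\to0$, and hence $q/n\to0$ and $P(\mathcal{E})\to1$. All limits below are uniform in $\Sigma_o$. For fixed $t>0$, the function $f_t(w)=1/\max(w,t)$ is bounded and Lipschitz. On
$\mathcal{E}$, for every $z\ne0$,
\[ 0\le\frac1{z^\T Az}-f_t(z^\T Az)\le\frac{1_{\{z^\T Dz\le t\}}}{z^\T Dz}. \]
Lemma \ref{Lem:ulln} therefore gives
\[ \|M_n(A)-M(A)\|\le\|G(t)\|+\|EG(t)\|+o_P(1). \]
By Lemma \ref{Lem:tail}, $\|EG(t)\|\le p(t)/t+\int_0^tp(y)y^{-2}dy=O(t^{k/2-1})$. The right side of \eqref{eq:G} is $o(1)+O(t^{k/2-1})$. Letting $n\to\infty$, then $t\downarrow0$, and then $\delta'\downarrow0$, we obtain
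$\|M_n(A)-M(A)\|=o_P(1)$.

Apply Lemma \ref{Lem:ext} to the eigenvalues of $A$. Here $v_q/v_1=\cn\{M(A)\}$ and $s_1=\|A^{1/2}M(A)A^{1/2}\|$. By \eqref{eq:U} and $\|A\|\le1$, we have $s_1\le1/\beta+o_P(1)$. Since $\omega$ is continuous and decreasing,
$\cn\{M(A)\}\le\omega(\beta)+o_P(1)$. By \eqref{eq:low}, the same bound holds for $\cn\{M_n(A)\}$, and this proves (ii). \qed

\end{document}
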